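\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Growth of the Score Determines the Contamination Bias of Nonparametric Maximum Likelihood in Mixture Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a fraction $\eps$ of outliers can move the maximum likelihood fit of a mixture of linear regressions, when neither the number of components nor the size of the coefficients is restricted. The error density is known, symmetric and log-concave. The design has an intercept and a density bounded below on a bounded convex region, which also contains the covariates of the outliers. For a finite true mixture and a regular score growing like $|u|^a$, the maximum asymptotic bias in total variation is $\eps^{\kappa(a)+o(1)}$, where $\kappa(a)=(2-2^{-1/a})^{-a}$. For the Gaussian likelihood the exponent is $2/3$, and this holds at every compactly supported mixing distribution. For the log-truncated likelihood the bias is $\eps^{1-(\log 2+o(1))/\log\log(1/\eps)}$. Our upper bounds hold in finite samples under adversarial corruption. They show that at separated finite mixtures the log-truncated likelihood attains the minimax rate $n^{-1/2}+\eps$ up to a subpolynomial factor, without knowing $\eps$ or the number of components. If the outliers have unbounded leverage, the bias at a finite mixture is of order $\eps^{1/2}$ for all these scores.
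\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62F35, 62J05; secondary 62G05, 62H30.

\section{Introduction}

A mixture of linear regressions describes a population whose unobserved groups follow different regression lines. It is usually fitted by Gaussian maximum likelihood, and a few wrong responses can ruin the fit. \citet{zhang2026} proposed to use instead the density whose score is the logarithmic function of \citet{catoni2012}, in the form
\begin{equation}\label{eq:catoni}
\psi_\beta(u)=\sign(u)\log(1+|u|+|u|^\beta/\beta),\qquad 1<\beta\le2 .
\end{equation}
This density is lighter than every exponential law, and they attribute the robustness of the fit to the slow growth of the score. Their evidence is the influence function of a single regression, together with experiments. Their statistical rate assumes uncontaminated data. This leaves a basic question open. If a fraction $\eps$ of the data is wrong, how wrong can the fitted mixture be, and how does the answer depend on the score?

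Two lines of earlier work bear on this question. The first fixes the number of components and changes the error law or the M-step \citep{bai2012,yao2014,song2014}. For location-scale mixtures, \citet{hennig2004} showed that one outlier can then break down a component, even with Student errors. He also showed that estimating the number of components removes much of this effect. The second line lets the mixing distribution be arbitrary \citep{kiefer1956,lindsay1983,jiang2021}. On clean data the Gaussian location version adapts to finite mixtures \citep{han2026}, and mixing has itself been proposed as a device for robustness \citep{wang2018,oh2026}. The model is now convex, so maximum likelihood is stable in Hellinger distance \citep{patilea2001,baraud2018}. This gives a total variation error of order $\eps^{1/2}$ for every score, which is the best previous bound we know for the estimator. The minimax order is $\eps$, and it is attained by minimum-distance and testing procedures \citep{yatracos1985,chen2016}.

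This paper finds where maximum likelihood lies between these two orders. Let $f$ be the error density and let $t>0$ solve $f(t)=\eps$. Under the conditions listed below, the maximum bias equals
\begin{equation}\label{eq:omega}
\omega(\eps)=\min_{0\le v\le t}\left\{\frac{f((t+v)/2)}{f(v)}\right\}^2
\end{equation}
up to a factor $\eps^{o(1)}$. For the score \eqref{eq:catoni} the factor is a power of $\log(1/\eps)$.

\paragraph{Interpretation.}
Very large outliers do little harm, because they receive components of their own. The harmful ones lie near height $t$, where they are as frequent as clean observations. They reward a spurious line at distance $\theta$ from the truth by at most about $f(t-\theta)$ per unit of weight. If that line has weight $\gamma$, the clean data at height $\theta+v$ penalize it by about $\gamma f(v)^2/f(\theta+v)$ per unit of weight. Balancing the two at the worst $\theta$ gives \eqref{eq:omega}. For the Gaussian density, the balance is a line at distance $t/3$ with weight $\eps^{2/3}$, far more than the weight of the outliers.

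\medskip
Throughout, $f$ is known, symmetric and log-concave, and its score grows at most polynomially. The design has an intercept and a density bounded below on a bounded convex region. Unless stated otherwise, the covariates of the outliers lie in that region. Our contributions are the following.
\begin{enumerate}
\item \textbf{The exact bias exponent.} At every finite mixture we prove an upper bound in terms of \eqref{eq:omega}. We prove a matching lower bound when the score is also unbounded, log-concave and not too flat. If such a score varies regularly, the minimax exponent $1$ is attained if and only if it varies slowly.
\item \textbf{Near-optimality of the log-truncated likelihood.} At finite mixtures with separated components and weights bounded below, it has error $(n^{-1/2}+\eps)^{1-o(1)}$ under adversarial corruption. This holds for the density, the weights and the coefficients.
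\item \textbf{The Gaussian exponent is $2/3$.} This holds at every compactly supported mixing distribution, with no separation. It includes the classical Kiefer--Wolfowitz estimator of a normal location mixture on the line.
\item \textbf{The limits of the effect.} With unbounded leverage, the bias at a finite mixture is of order $\eps^{1/2}$. For unbounded scores, the same happens if the coefficients are confined to a compact set.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:model} defines the likelihood and the estimator and evaluates \eqref{eq:omega}. Section~\ref{sec:theory} states the bounds and their scope, and Section~\ref{sec:end} concludes. All proofs are in the appendices.

\section{The score-induced mixture likelihood}\label{sec:model}

\subsection{The density and its modulus}

Let $f=e^{-\rho}$ be an even probability density on $\R$ with score $\psi=\rho'$. Its scale is known and common to all components, and we take it to be one.

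\begin{assumption}[Score]\label{a:score}
The function $\psi$ is nondecreasing, locally Lipschitz and positive on $(0,\infty)$. For some $N\ge1$, $u\psi'(u)\le N\psi(u)$ for almost all $u\ge1$.
\end{assumption}

The next assumption is used only for the lower bound.

\begin{assumption}[Regular growth]\label{a:lower}
On $(0,\infty)$, $\psi$ is unbounded and log-concave. For some $c>0$, $\psi'(u)\ge cu^{-N}$ for almost all $u\ge1$.
\end{assumption}

Both assumptions hold for $\sign(u)|u|^a$ with $a\ge1$, and for $u(1+u^2)^{(a-1)/2}$ with $0<a<1$. The Huber and logistic scores satisfy the first. For small $\eps$, define $t$ and $\omega=\omega(\eps)$ as in \eqref{eq:omega}, and put
\[
L=\log(1/\eps),\qquad \Lambda=te^{\psi(t)} .
\]
At finite mixtures our bounds match up to powers of $\Lambda$.

\begin{proposition}[Evaluation of the modulus]\label{p:omega}
Under Assumption~\ref{a:score}, $\Lambda=\eps^{-o(1)}$ and $\omega\ge\eps/f(0)$. As $\eps\to0$:
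\begin{enumerate}
\item[(i)] If $\psi$ is regularly varying with index $a\ge0$, then $\omega=\eps^{\kappa(a)+o(1)}$. Here $\kappa(0)=1$, and
\[
\kappa(a)=(2-2^{-1/a})^{-a}\in(1/2,1)\qquad\text{for }a>0 .
\]
\item[(ii)] The score \eqref{eq:catoni} satisfies Assumptions~\ref{a:score} and \ref{a:lower}. It has $\Lambda=L^{O(1)}$ and $\omega=\eps\,2^{(1+o(1))L/\log L}$.
\item[(iii)] The Huber and logistic scores have $\Lambda=O(L)$ and $\omega=O(\eps)$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:omega}.

\subsection{Model and estimator}

\begin{assumption}[Design]\label{a:design}
The covariate is $X=(1,\tilde X)\in\R^p$. Either $p=1$, or $\tilde X$ takes values in a compact convex set with nonempty interior and has a density bounded below on that set.
\end{assumption}

Let $\mu$ be the law of $X$ and $\mathcal X$ its support. We use the norm $\|b\|=\max_{x\in\mathcal X}|x^\top b|$. For a measure $G$ on $\R^p$, write
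\[
f_b(x,y)=f(y-x^\top b),\qquad f_G=\int f_b\,dG(b).
\]
These are densities with respect to $\mu(dx)\,dy$. Integrals with no stated measure, and $\|\cdot\|_1$, refer to this measure.

The true mixing distribution $G^\star$ is supported in $\{\|b\|\le B\}$. Put $f^\star=f_{G^\star}$ and let $P^\star$ be the corresponding law. We treat two settings.
\begin{itemize}
\item[(F)] $G^\star=\sum_{i=1}^m\pi_i\delta_{b_i}$ has distinct atoms and positive weights, and $f$ satisfies Assumption~\ref{a:score}.
\item[(G)] $G^\star$ is arbitrary and $f$ is the standard Gaussian density.
\end{itemize}
Constants may depend on $f,\mu$ and $B$. In setting (F) they may also depend on $m$ and on lower bounds for the weights and for $\|b_i-b_k\|$, $i\ne k$.

Let $P_n^\star$ be the empirical law of $n$ independent draws from $P^\star$. An \emph{$\eps$-corruption} replaces at most $\eps n$ of them by arbitrary points of $\mathcal X\times\R$, chosen with knowledge of the sample. Let $P_n$ be the empirical law of the observed data. The estimator is any maximizer
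\[
\hat G\in\arg\max_G P_n\log f_G
\]
over all probability measures on $\R^p$, and $\hat f=f_{\hat G}$. A maximizer exists, because every limit of likelihood vectors $(f_b(X_j,Y_j))_{j\le n}$ is dominated coordinatewise by such a vector. By the first-order condition of \citet{lindsay1983},
\begin{equation}\label{eq:kkt}
D(b):=P_n(f_b/\hat f)\le1\ \text{ for all }b,\qquad D=1\ \text{ on the support of }\hat G .
\end{equation}
Thus $\hat G$ is a globally optimal fixed point of the nonparametric EM algorithm of \citet{laird1978}. It has no tuning parameter.

We measure error by $\TV(G)=\frac12\|f_G-f^\star\|_1$. In setting (F), let $U_i$ be the ball about $b_i$ of radius $\frac13\min\{1,\min_{j\ne k}\|b_j-b_k\|\}$, and define the parameter error
\[
\Delta(G)=G\Bigl(\R^p\setminus\bigcup_iU_i\Bigr)+\sum_{i=1}^m\left\{|G(U_i)-\pi_i|+\Bigl\|\int_{U_i}(b-b_i)\,dG\Bigr\|+\int_{U_i}\|b-b_i\|^2dG\right\}.
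\]
It controls the spurious mass, and the weight and barycenter of the fitted atoms near each true coefficient.

\section{Robustness theory for the mixture likelihood}\label{sec:theory}

\subsection{Matching upper and lower bounds}

Assumption~\ref{a:design} is in force from now on. For $\delta\in(0,1/2)$, put $\lambda_n=\log(n/\delta)/n$.

\begin{theorem}[Finite-sample upper bound]\label{t:upper}
In setting (F) there are $C,\eps_0>0$ such that the following holds whenever $\lambda_n\le\eps\le\eps_0$. With probability at least $1-\delta$, for every $\eps$-corruption and every maximizer $\hat G$,
\[
\TV(\hat G)+\Delta(\hat G)\le\Lambda^C\bigl\{\omega(\eps)+\sqrt{\lambda_n}\bigr\}.
\]
In setting (G), for every $\eta>0$ there is $\eps_0=\eps_0(\eta,\mu,B)$ such that the same statement holds with the bound
\[
\TV(\hat G)\le\eps^{-\eta}\bigl\{\eps^{2/3}+\sqrt{\lambda_n}\bigr\}.
\]
\end{theorem}

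If fewer than $n\lambda_n$ points are corrupted, the theorem applies with $\eps=\lambda_n$. The lower bound needs only independent outliers in the response.

\begin{theorem}[Lower bound]\label{t:lower}
Consider setting (F) under Assumption~\ref{a:lower}. There are $C,\eps_0>0$ such that for every $\eps\le\eps_0$ there is a law $Q$, with covariate marginal $\mu$, that has the following property. For independent data from $(1-\eps/2)P^\star+(\eps/2)Q$, almost surely every sequence of maximizers satisfies
\[
\liminf_{n\to\infty}\TV(\hat G)\ge\Lambda^{-C}\omega(\eps).
\]
In setting (G) the same holds with the bound $\eps^{2/3+\eta}$, for every $\eta>0$ and all $\eps\le\eps_0(\eta,\mu,B)$.
\end{theorem}

The proofs are given in Appendices~\ref{app:upper} and \ref{app:lower}. Define the \emph{maximum asymptotic bias} $\mathcal B(\eps)$ as the infimum of all $r$ such that, with probability tending to one as $n\to\infty$, every $\eps$-corruption and every maximizer give $\TV(\hat G)\le r$. A sample as in Theorem~\ref{t:lower} is an $\eps$-corruption with probability tending to one. The two theorems and Proposition~\ref{p:omega} therefore give the main conclusion.

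\begin{corollary}[Exact bias]\label{c:bias}
As $\eps\to0$:
\begin{enumerate}
\item[(i)] In setting (F), if $\psi$ satisfies Assumption~\ref{a:lower} and is regularly varying with index $a$, then $\mathcal B(\eps)=\eps^{\kappa(a)+o(1)}$.
\item[(ii)] In setting (F) with the score \eqref{eq:catoni}, for every $\beta\in(1,2]$,
\[
\mathcal B(\eps)=\eps^{\,1-(\log2+o(1))/\log\log(1/\eps)} .
\]
\item[(iii)] In setting (G), $\mathcal B(\eps)=\eps^{2/3+o(1)}$, uniformly in $G^\star$.
\end{enumerate}
\end{corollary}

\begin{remark}[Interpretation]
The usual two-point arguments show that no estimator has error of smaller order than $n^{-1/2}+\eps$ uniformly near a finite mixture; see \citet{chen2016}. By Theorem~\ref{t:upper} with $\delta=1/n$, the log-truncated likelihood has error $(n^{-1/2}+\eps)^{1-o(1)}$. So a density lighter than every exponential law can reach the optimal exponent, as the view of \citet{zhang2026} suggests. It is not the only choice that does: for the Huber and logistic densities the theorem gives $\mathcal B(\eps)\le\eps L^{O(1)}$. In these comparisons each likelihood is judged near its own model. By coupling, the upper bound also covers every error law within total variation distance $\eps/2$ of $f$, however heavy its tails.
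\end{remark}

\subsection{Robustness scope of the estimator}

Bounded leverage and unrestricted coefficients are both needed to improve on the order $\eps^{1/2}$.

\begin{proposition}[Leverage and coefficient bounds]\label{p:scope}
In setting (F), $c\sqrt\eps\le\mathcal B(\eps)\le\sqrt{2\eps}$ for all small $\eps$ under either of the following changes.
\begin{enumerate}
\item[(i)] $p\ge2$, and the covariates of the outliers may lie anywhere in $\{1\}\times\R^{p-1}$.
\item[(ii)] $\psi$ is unbounded, and the likelihood is maximized over mixing distributions on a fixed compact set that contains $b_1,\dots,b_m$ in its interior.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:scope}. Part (ii) shows that a bound on the coefficients, usually imposed as a safeguard, can make the fit less robust. It prevents a component from reaching a distant outlier.

\section{Conclusions}\label{sec:end}

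For the unrestricted mixture likelihood on a bounded design, the growth of the score fixes the order of the contamination bias. The exponent is $2/3$ for the Gaussian score and $1$ for the logarithmic score. It tends to $1/2$ as the degree of a polynomial score increases.

The results concern the global maximizer, in fixed dimension and with a known common scale. They do not bound the number of EM iterations. They also do not cover the estimator of \citet{zhang2026} itself, which fixes the number of components and estimates their scales. For non-Gaussian scores we have treated only finite true mixtures.

\appendix

\section{Conventions and proof of Proposition~\ref{p:omega}}\label{app:omega}

Throughout the appendices $\eps$ is sufficiently small, and $C,c$ denote positive constants that may change. We write $A\preceq A'$ for $A\le\Lambda^CA'$. Since $\Lambda\ge t\to\infty$, this absorbs constants and powers of $t$. Put
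\[
w(y)=(1+|y|)^N,\qquad \bar F(u)=\int_u^\infty f(s)\,ds .
\]

Assumption~\ref{a:score} gives $\psi(ku)\le k^N\psi(u)$ for $k,u\ge1$, and $|\psi|+\psi'\le Cw$. Hence $\rho(u)-\rho(0)\ge cu\psi(u)$ for $u\ge2$. It follows that $f$ decays at least exponentially, that $t=O(L)$, and that $\psi=o(\rho)$ at infinity. Since $\rho(t)=L$, we get $\Lambda=\eps^{-o(1)}$. Also,
\begin{equation}\label{eq:shift}
f(u)\preceq f(u')\qquad\text{if }u=O(t)\text{ and }u-u'=O(1).
\end{equation}
Convexity of $\rho$ gives, for $u,u'\ge0$,
\begin{equation}\label{eq:lc}
f(0)f(u+u')\le f(u)f(u')\le f\bigl((u+u')/2\bigr)^2 .
\end{equation}
Therefore $\bar F(u)\le\sum_{k\ge0}f(u+k)\le Cf(u)$ for $u\ge0$, and $f(4t)\le C\eps^4$. Taking $(u,u')=(t,v)$ in \eqref{eq:lc} shows that $\omega\ge\eps/f(v)\ge\eps/f(0)$ at the minimizing $v$.

We have $\log(1/\omega)=2\max_{[0,t]}J$, where $J(v)=\rho((t+v)/2)-\rho(v)$. Since $J'(0)>0>J'(t)$, an optimal $v$ is interior and satisfies
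\begin{equation}\label{eq:stat}
\psi(z)=2\psi(v),\qquad z=(t+v)/2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:omega}]
The first assertions were shown above.

(i) By Karamata's theorem and monotonicity, $\rho(st)/\rho(t)\to s^{a+1}$ uniformly on $[0,1]$. The exponent is therefore $2\max_{0\le s\le1}\{((1+s)/2)^{a+1}-s^{a+1}\}$. For $a=0$ this is $1$. For $a>0$ put $r=2^{-1/a}$. The maximum is at $s=r/(2-r)$, and the exponent is $2(1-r/2)(2-r)^{-a-1}=(2-r)^{-a}$. It lies in $(1/2,1)$ because $1<2-r<1/r$.

(ii) On $(0,\infty)$ write $\psi=\log g$, where $g=1+u+u^\beta/\beta$. Then $\psi'$ is bounded and $1/(1+u)\le\psi'(u)\le\beta/u$. Log-concavity of $\psi$ amounts to $\psi gg''\le(1+\psi)g'^2$. This follows from $\psi g\le(1+\psi)(g-1)$ and $(g-1)g''\le g'^2$. So both assumptions hold.

Next, $\psi(u)=\beta\log u-\log\beta+o(1)$, so $\rho(u)=\beta u\log u-(\beta+\log\beta)u+o(u)$. Thus $\beta t\sim L/\log L$ and $\Lambda=L^{O(1)}$. By \eqref{eq:stat}, $v=O(\sqrt t)$, and so $\max J=J(0)+o(t)$. Hence
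\[
\log(\omega/\eps)=\rho(t)-2\rho(t/2)+o(t)=(\log2+o(1))\beta t .
\]

(iii) Here $\psi$ is bounded and $\rho(u)=c|u|+O(1)$. Take $v=0$ in \eqref{eq:omega}.
\end{proof}

\section{Mixing distributions close to the truth}\label{app:structure}

Assumption~\ref{a:design} implies
\begin{align}
&\mu\{|x^\top b|\ge(1-r)\|b\|\}\ge cr^{p-1}\qquad(0<r\le1),\label{eq:cap}\\
&\sup_{\|b\|=1}\mu\{|x^\top b|\le r\}\to0\qquad(r\to0).\label{eq:slab}
\end{align}
For \eqref{eq:cap}, shrink $\mathcal X$ by the factor $r/2$ about a maximizer of $|x^\top b|$. Statement \eqref{eq:slab} follows by compactness, since hyperplanes are $\mu$-null. Using \eqref{eq:slab}, fix a constant $M\ge4$ such that
\begin{equation}\label{eq:M}
\int_{\{|y|\le2t\}}f_b\le\frac1{16}\qquad\text{whenever }\|b\|\ge Mt .
\end{equation}
Put $S=\{(x,y)\in\mathcal X\times\R:|y|\le2Mt\}$. We will often use $f(|y|+B)\le f^\star\le f((|y|-B)_+)$.

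For a probability measure $G$, let $G_R$ be its restriction to $\{\|b\|\le R\}$, and put
\[
V=\|f_G-f^\star\|_1+\eps,\qquad h_R=f_{G_R}/f^\star-1 .
\]
A \emph{dictionary} is a family of at most $\eps^{-C}$ functions $\varphi_j:S\to[-1,1]$ that does not depend on $G$. A function has \emph{size at most $A$} if, uniformly on $S$, it is within $\eps^2$ of a combination $\sum_jc_j\varphi_j$ with $\sum_j|c_j|\le A$.

\begin{lemma}\label{l:structure}
The following hold for every probability measure $G$.
\begin{enumerate}
\item[(a)] In setting (F), $\Delta(G)\le CV$ and $h_{B+1}\ge-CVw$. For each fixed $R\ge B+1$ there is a dictionary in which $h_R$ has size $\preceq V$.
\item[(b)] In setting (G), fix $\eta\in(0,1)$ and then a sufficiently small $s>0$, and put $R=st$. Then $G\{\|b\|>R\}\le\eps^{-\eta}V$, and there is a dictionary in which $h_R$ has size at most $\eps^{-\eta}V$.
\end{enumerate}
\end{lemma}

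Inverse bounds like the first one in (a) go back to \citet{chen1995}; see \citet{do2025} for regression. We use nonnegative trigonometric polynomials, as in \citet{decastro2012}. The polynomial approximation in (b) is close in spirit to \citet{jung2026}.

\begin{proof}
(a) Put $z_i=x^\top b_i$ and $V(x)=\int|f_G-f^\star|(x,y)\,dy$. By \eqref{eq:slab} there is a set $\mathcal X'$ with $\mu(\mathcal X')\ge3/4$ on which the $z_i$ are separated by a constant. Choose $s_0>0$ such that $s_0B\le1$ and the characteristic function of $f$ is at least $1/2$ on $[-ms_0,ms_0]$. Then
\begin{equation}\label{eq:fourier}
\Bigl|\int e^{\mathrm isx^\top b}\,d(G-G^\star)\Bigr|\le2V(x),\qquad |s|\le ms_0 .
\end{equation}
Let $\Phi_x(u)=\int_0^{s_0}\prod_i\{1-\cos s(u-z_i)\}\,ds$, which vanishes at each $z_i$. For every $d$, we have $1-\cos sd\ge c\min(1,d^2)$ outside a subset of $[0,s_0]$ of length $s_0/(2m)$. Hence $\Phi_x(u)\ge c\min\{1,\min_i(u-z_i)^2\}$ for $x\in\mathcal X'$. By \eqref{eq:fourier}, $\int\Phi_x(x^\top b)\,dG\le CV(x)$.

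For each $b$, \eqref{eq:slab} shows that $|x^\top(b-b_i)|\ge c\|b-b_i\|$ for all $i$, on a set of $\mu$-measure at least $3/4$. Integrating over $\mathcal X'$ gives
\[
\int\min\{1,\min_i\|b-b_i\|^2\}\,dG\le CV .
\]
This bounds the spurious mass and the quadratic terms in $\Delta(G)$.

For $x\in\mathcal X'$, Hermite interpolation gives trigonometric polynomials in $s_0u$, of degree at most $m$ and with bounded coefficients, whose values and first derivatives at the $z_i$ are any prescribed zeros and ones. Apply \eqref{eq:fourier} to them and expand to second order on each $U_i$. This gives
\[
|G(U_i)-\pi_i|+\Bigl|x^\top\!\int_{U_i}(b-b_i)\,dG\Bigr|\le C\{V(x)+V\}.
\]
Integrating over $\mathcal X'$ and using \eqref{eq:slab} proves $\Delta(G)\le CV$.

Since $h_{B+1}\ge-1$, we may assume that $V$ is small in the second claim. For $b\in U_i$,
\[
\log f_b\ge\log f_{b_i}+\psi(y-z_i)\,x^\top(b-b_i)-Cw\|b-b_i\|^2 .
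\]
Jensen's inequality gives $\int_{U_i}f_b\,dG\ge\pi_if_{b_i}(1-CVw)$. Summing over $i$ proves the claim.

For the last claim, expand $f_b$ to first order about $b_i$ on each $U_i$. This writes $h_R$ as a combination of the functions $f_b/f^\star$ with $\|b\|\le R$, the coordinates of $\nabla_bf_{b_i}/f^\star$, and the Taylor remainders divided by $\|b-b_i\|^2f^\star$. The total absolute weight is at most $C\Delta(G)$. By \eqref{eq:shift}, all these functions are $\preceq1$ in absolute value on $S$. Rounding $b$ to a fixed $\eps^3$-net changes $h_R$ and the total weight by $\preceq\eps^3$, and leaves at most $\eps^{-C}$ functions.

(b) Here $t^2=2L-\log(2\pi)$. Put $k=\lceil2L/\log L\rceil$ and $\Phi(u)=\int_0^1\sin^{2k}(\xi u/t)\,d\xi$. This is a combination of frequencies at most $2k/t$, with total absolute weight one. Therefore
\[
\Bigl|\iint\Phi(x^\top b)\,d(G-G^\star)\,d\mu\Bigr|\le e^{2k^2/t^2}V=\eps^{-o(1)}V .
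\]
On $[-B,B]$ we have $\Phi\le(B/t)^{2k}\le\eps$. For $|u|\ge st/2$, Jensen's inequality gives $\Phi(u)\ge c_s^k=\eps^{o(1)}$. With \eqref{eq:cap} we obtain
\begin{equation}\label{eq:gtail}
G\{\|b\|>R\}+\|f_{G_R}-f^\star\|_1\le\eps^{-o(1)}V .
\end{equation}

Write $x=(1,\tilde x)$ and $y=tu$. Then $f_{G_R}-f^\star=f(y)E(\tilde x,u)$, where
\[
E(\tilde x,u)=\int\exp\{tu\,x^\top b-(x^\top b)^2/2\}\,d(G_R-G^\star).
\]
The function $E$ is entire. On the complex polydisc of radius $s^{-1/2}$ we have $|x^\top b|\le C\sqrt s\,t$, so $|E|\le\eps^{-C}$ there, with $C$ independent of $s$. In the variables $(\tilde x,u)$, the set $S$ is fixed and bounded. By Cauchy's estimates, the Taylor polynomial $E_j$ of degree $j=\lceil C'L/\log(1/s)\rceil$ is within $\eps^3$ of $E$ on $S$, where $C'$ does not depend on $s$.

Take a box in $S$ on which $|u|\le\sqrt\eta/2$. There $f(y)\ge c\eps^{\eta/4}$ and the design density is bounded below. By \eqref{eq:gtail}, the Lebesgue integral of $|E_j|$ over the box is at most $\eps^{-\eta/3}V$. Expanding in the Legendre polynomials of the box shows that the absolute monomial coefficients of $E_j$ sum to at most $C_\eta^{\,j}\eps^{-\eta/3}V$.

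As dictionary, take the monomials of degree at most $j$, multiplied by $f(y)/f^\star$ and normalized. Before normalization they are bounded by $C^j\Lambda^C$ on $S$. If $s$ is small enough, $(CC_\eta)^j\le\eps^{-\eta/3}$, and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{t:upper}}\label{app:upper}

Here $\lambda_n\le\eps$, so $1/\eps\le n$. The quantities $V$ and $h_R$ refer to $G=\hat G$, and $\Omega=\omega+\sqrt{\lambda_n}$.

\subsection{Concentration for the clean sample}

Let $S_0=\{f^\star\ge C_0\eps w\}$, with $C_0\ge1$ chosen below. Then $S_0\subset\{|y|\le2t\}$ and $P^\star(S_0^c)\preceq\eps$. Put $\phi_G=2f^\star/(f^\star+f_G)$ and $\check f_b=f(|y-x^\top b|+1)$. For $\|b\|\le Mt$ and $1/n\le\gamma\le1$, define
\[
g_{b,\gamma}=\frac{\one_Sf_b}{f^\star+\gamma\check f_b},\qquad
\mathcal R(b,\gamma)=\int_S\frac{\gamma f_b\check f_b}{f^\star+\gamma\check f_b}.
\]

\begin{lemma}\label{l:conc}
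Fix a dictionary. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(i)] $\sup_G|(P_n^\star-P^\star)\phi_G|\le C\lambda_n^{1/5}$.
\item[(ii)] $P_n^\star(S_0^c)\preceq\eps$, and $P_n^\star(\one_{S_0}w^kf_b/f^\star)\le2\int_{S_0}w^kf_b+1/8$ for all $b\in\R^p$ and $k=0,1$.
\item[(iii)] For all $(b,\gamma)$ as above,
\[
P_n^\star g_{b,\gamma}\le1-\tfrac12\mathcal R(b,\gamma)+\Lambda^C\lambda_n/\gamma,\qquad
P_n^\star(wg_{b,\gamma})\le Cw(\|b\|)+\Lambda^C\lambda_n/\gamma .
\]
\item[(iv)] If $h$ has size at most $A\le1/4$, then $|(P_n^\star-P^\star)(\one_{S_0}h^k)|\le C(A\sqrt{\lambda_n}+\eps^2)$ for $k=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The level sets of $f_b$ are slabs, which form a VC class. So $\{f_b\}$ and its convex hull have Rademacher complexity at most $Cn^{-1/2}$. On $\{f^\star\ge n^{-1/4}\}$, $\phi_G$ is a $2n^{1/4}$-Lipschitz function of $f_G$. The complement has probability at most $Cn^{-1/4}\log n$. Symmetrization, contraction and the bounded differences inequality give the claim.

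(ii) For a fixed VC class, $P_n^\star(E)\le2P^\star(E)+C\lambda_n$ holds for all its members with probability at least $1-\delta/12$ \citep[Theorem~5.1]{boucheron2005}. Apply this to $S_0^c$. Apply it also to the sets $\{f_b>s_1\}\cap\{W>s_2\}$, where $W=\one_{S_0}w^k/f^\star$. Their VC dimension is bounded in terms of $p$. Integrate over $0<s_1<f(0)$ and $0<s_2<1/(C_0\eps)$. The additive error is at most $Cf(0)/C_0$, which is at most $1/8$ for large $C_0$.

(iii) Drop the arguments $(b,\gamma)$. We have $P^\star g=\int_Sf_b-\mathcal R\le1-\mathcal R$ and $P^\star(wg)\le\int wf_b\le Cw(\|b\|)$. By \eqref{eq:shift}, $f_b\preceq\check f_b$ on $S$. Hence $wg\preceq1/\gamma$ and $P^\star g^2\preceq\mathcal R/\gamma$. Bernstein's inequality gives both bounds on a net of $n^C$ pairs. They extend to all pairs, since $g$, $wg$ and $\mathcal R$ are $n^C$-Lipschitz in $(b,\gamma)$.

(iv) Apply Hoeffding's inequality to the at most $n^C$ functions $\one_{S_0}\varphi_j$ and $\one_{S_0}\varphi_j\varphi_k$.
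\end{proof}

The rest of the proof is deterministic on this event.

\subsection{Two consequences of optimality}

The first is the standard bound for convex models; compare \citet{patilea2001}. By \eqref{eq:kkt}, $P_n(f^\star/\hat f)\le1$. Since $2r/(1+r)\le(1+r)/2$, we get $P_n\phi_{\hat G}\le1$, and so $P_n^\star\phi_{\hat G}\le1+2\eps$. On the other hand,
\[
P^\star\phi_{\hat G}=1+\frac12\int\frac{(\hat f-f^\star)^2}{\hat f+f^\star}\ge1+\TV(\hat G)^2 .
\]
Therefore
\begin{equation}\label{eq:crude}
\TV(\hat G)^2\le2\eps+C\lambda_n^{1/5}.
\end{equation}
This bound uses only Lemma~\ref{l:conc}(i). It holds for every $\eps\ge0$, and also under the changes in Proposition~\ref{p:scope}. In the present proof it gives $V\le C\eps^{1/10}$.

The second consequence uses the horizontal lines $b=(s,0,\dots,0)$. For these, \eqref{eq:kkt} gives $P_n(\one\{|y-s|\le1\}/\hat f)\le1/f(1)$. If $s\ge\|b\|$, summing over unit strips yields
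\begin{equation}\label{eq:budget}
P_n\bigl(\one\{|y|>s\}f_b/\hat f\bigr)\le Cf\bigl((s-\|b\|)_+\bigr).
\end{equation}
For $0\le s<\|b\|$ the same bound follows from $D\le1$.

\subsection{The weight of distant components}

In this subsection and the next, suppose that
\begin{equation}\label{eq:hyp}
B\le R_0\le R-1,\qquad R\le t,\qquad 0\le\sigma\le\eps^{1/20},\qquad h_{R_0}\ge-\sigma w\ \text{ on }S .
\end{equation}
Then $\sigma w\le1/2$ and $\hat f\ge f^\star/2$ on $S$.

\begin{lemma}\label{l:far}
Let $\Gamma=\int_{\|b\|>R}w(\min\{\|b\|,Mt\})\,d\hat G$. Then $\Gamma\le\Lambda^C\Omega+C\sigma\sqrt{f(R)}$, where $C$ depends only on $f,\mu,B$.
\end{lemma}

\begin{proof}
Take $b$ in the support of $\hat G$ with $R<\theta:=\|b\|\le Mt$. Let $\gamma$ be the $\hat G$-mass of the unit ball about $b$. We claim that
\begin{equation}\label{eq:ball}
\gamma\le\Lambda^C\Omega+C\sigma\theta^{N+p}f(\theta-B-1).
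\end{equation}
We may assume $\gamma\ge1/n$. The ball is disjoint from $\{\|b'\|\le R_0\}$, so $\hat f\ge(1-\sigma w)f^\star+\gamma\check f_b$ on $S$. Thus
\begin{equation}\label{eq:resp}
f_b/\hat f\le(1+2\sigma w)g_{b,\gamma}\quad\text{on }S .
\end{equation}

Split the sum $D(b)=1$ into three parts. The points outside $S$ contribute at most $\eps^2$, by \eqref{eq:budget}. The clean points in $S$ are controlled by \eqref{eq:resp} and Lemma~\ref{l:conc}(iii). The outliers in $S$ contribute $\preceq\eps/\gamma$, by \eqref{eq:resp}.

The outliers also contribute $\preceq f((t-\theta)_+)$. This is trivial if $\theta\ge t$. If $\theta<t$, use \eqref{eq:budget} for those with $|y|>t$. The others have total mass at most $\eps=f(t)$, and at each of them log-concavity gives
\[
\frac{f_b}{\hat f}\le\frac{2f((|y|-\theta)_+)}{f(|y|+B)}\le\frac{2f(t-\theta)}{f(t+B)}\preceq\frac{f(t-\theta)}{f(t)} .
\]
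Adding the three parts, we obtain
\begin{equation}\label{eq:Rup}
\mathcal R(b,\gamma)\le\Lambda^C\min\{f((t-\theta)_+),\eps/\gamma\}+\Lambda^C\lambda_n/\gamma+C\sigma w(\theta).
\end{equation}

For $0\le v\le t$, restrict the integral defining $\mathcal R$ to the points with $|x^\top b|\ge\theta-1$ and $\sign(x^\top b)(y-x^\top b)\in[v,v+1]$. They lie in $S$, and \eqref{eq:cap} gives
\begin{equation}\label{eq:Rlow}
\mathcal R(b,\gamma)\ge c\,\theta^{1-p}f(v+2)\min\Bigl\{1,\frac{\gamma f(v+2)}{f(\theta+v-B-1)}\Bigr\}.
\end{equation}
There are three cases, according to which term of \eqref{eq:Rup} is largest.

If it is the first, take the optimal $v$ of \eqref{eq:omega}. By \eqref{eq:Rlow} and \eqref{eq:shift},
\[
\gamma\preceq\frac{\eps}{f(v)}\qquad\text{or}\qquad\gamma\preceq\frac{f((t-\theta)_+)f(\theta+v)}{f(v)^2}.
\]
Both right-hand sides are at most $\omega$, by \eqref{eq:lc}.

If it is the second, take $v=0$. Then $\gamma\preceq\mathcal R\preceq\lambda_n/\gamma$, so $\gamma\preceq\sqrt{\lambda_n}$.

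If it is the third, take $v=0$ again. Then $\min\{1,\gamma/f(\theta-B-1)\}\le C\sigma\theta^{N+p}<1$. This proves \eqref{eq:ball}.

The part of the support with $u<\|b\|\le u+1$ is covered by $Cu^p$ unit balls centered in it. Since $\psi=o(\rho)$ and $\rho$ grows at least linearly, $u^Cf(u-B-1)\le C'\sqrt{f(u)}$ for $u\ge B+1$. Summing \eqref{eq:ball} over $u=R,R+1,\dots$ bounds the part of $\Gamma$ with $\|b\|\le Mt$.

Finally, let $G_\infty$ be the restriction of $\hat G$ to $\{\|b\|>Mt\}$, and let $\gamma_\infty$ be its mass. By \eqref{eq:kkt}, Lemma~\ref{l:conc}(ii) and \eqref{eq:M},
\[
\gamma_\infty=P_n(f_{G_\infty}/\hat f)\le\eps+P_n^\star(S_0^c)+2P_n^\star(\one_{S_0}f_{G_\infty}/f^\star)\le\Lambda^C\eps+\gamma_\infty/2 .
\]
Hence $w(Mt)\gamma_\infty\preceq\eps\preceq\Omega$.
\end{proof}

\subsection{The remaining components}

\begin{lemma}\label{l:master}
Suppose that \eqref{eq:hyp} holds and that $h_R$ has size at most $A\le1/4$. Then
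\begin{equation}\label{eq:master}
V^2\le C_1\sigma^2\sqrt{f(R)}+\Lambda^C(\sigma+A+\Omega)\Omega,
\end{equation}
where $C_1$ depends only on $f,\mu,B$.
\end{lemma}

\begin{proof}
Write $h=h_R$ and $\hat f/f^\star=1+h+e$, where $e\ge0$ comes from the components with $\|b\|>R$. On $S$ we have $|h|\le A+\eps^2\le1/2$ and $h\ge-\sigma w$. By \eqref{eq:kkt},
\[
P_n\frac{h}{1+h+e}=\int D\,d(\hat G_R-G^\star)\ge\hat G_R(\R^p)-1=P^\star h .
\]
The region $S^c$ contributes at most $\eps^2$ in absolute value to each side, by \eqref{eq:budget} and the tail bound for $f$. On $S$, replace $P_n$ by $P_n^\star$ and then discard $S\setminus S_0$. This gives
\[
P^\star(\one_{S_0}h)\le P_n^\star\frac{\one_{S_0}h}{1+h+e}+\Lambda^C(A+\eps)\eps .
\]
On $S_0$,
\[
\frac h{1+h+e}=h-\frac{h^2}{1+h}-\frac{he}{(1+h)(1+h+e)}\le h-\frac23h^2+4\sigma we .
\]
Lemma~\ref{l:conc}(ii) gives $P_n^\star(\one_{S_0}we)\le C\Gamma$. Together with Lemma~\ref{l:conc}(iv), this yields
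\[
P^\star(\one_{S_0}h^2)\le C\sigma\Gamma+\Lambda^C(A+\eps)\Omega .
\]
Also $V\le P^\star|h|+\Gamma+\eps\le\{P^\star(\one_{S_0}h^2)\}^{1/2}+\Gamma+\Lambda^C\eps$. Square this inequality and apply Lemma~\ref{l:far}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
In setting (F), Lemma~\ref{l:structure}(a) allows $R_0=B+1$ and $\sigma=C_2V$. Fix a constant $R\ge B+2$ with $C_1C_2^2\sqrt{f(R)}\le1/2$, and use the dictionary for this $R$. Then $A\preceq V$. The conditions on $\sigma$ and $A$ hold because $V\le C\eps^{1/10}$. Inequality \eqref{eq:master} gives $V^2\preceq(V+\Omega)\Omega$, so $V\preceq\Omega$. Finally, $\Delta(\hat G)\le CV$.

In setting (G), take $\eta\le1/40$. Choose $s<1$ and $R=st$ by Lemma~\ref{l:structure}(b), so that $A=\eps^{-\eta}V$, and use this dictionary. Apply that lemma again with $\eta'=\min(\eta,s^2/8)$ and some $s'<s$. This gives \eqref{eq:hyp} with $R_0=s't$ and $\sigma=2\eps^{-\eta'}V$. Since $\sqrt{f(R)}\le C\eps^{s^2/2}$, the first term of \eqref{eq:master} is at most $C\eps^{s^2/4}V^2\le V^2/2$. Hence $V\preceq\eps^{-\eta}\Omega$. As $\omega=\eps^{2/3+o(1)}$ and $\eta$ is arbitrary, the theorem follows.
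\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{app:lower}

First let $Q$ have density $f_b$, where $b$ is a horizontal line so high that $\|f_b-f^\star\|_1\ge1$. The contaminated law then belongs to the model, and $\hat f$ is consistent for it by \eqref{eq:crude} with no outliers. So $\liminf\TV(\hat G)\ge\eps/4$. We may therefore assume that
\begin{equation}\label{eq:large}
\omega\ge\Lambda^{C'}\eps
\end{equation}
for a constant $C'$ as large as we wish. In setting (G) this holds automatically.

Take $v$ and $z$ from \eqref{eq:stat}, so that $t/2<z<t$. Put
\[
\theta=t-z=z-v,\qquad K=f(v)^2/f(z).
\]
Then $\omega=f(z)/K$. The logarithmic derivative of $f(y-\theta)^2/f(y)$ is $\psi(y)-2\psi(y-\theta)$, which is nonnegative for $y\le\theta$. For $y>\theta$, the ratio $\psi(y)/\psi(y-\theta)$ is nonincreasing by log-concavity, and it equals $2$ at $y=z$. Hence
\begin{equation}\label{eq:K}
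K=\max_yf(y-\theta)^2/f(y)\ge f(0).
\end{equation}

\subsection{A perturbation that rewards only intermediate lines}

\begin{lemma}\label{l:H}
Let $d=2/f(0)$. There are $\tau_1,\tau_2\in[0,1/f(0)]$ and $u_1\in[-C,0]$ such that
\[
H(u)=\tau_1f(u)+\tau_2f(u+d)-\bar F(u)
\]
satisfies $H(u_1)=0$, $\sup H\le Cf(z)$ and $H(z+1)\succeq f(z)$.
\end{lemma}

\begin{proof}
For $0\le\tau_1\le1/(4f(0))$, define
\[
\tau_2=\min_{u\le0}\frac{\bar F(u)-\tau_1f(u)}{f(u+d)} .
\]
The numerator lies in $[1/4,1]$. Taking $u=-d$ gives $\tau_2\le1/f(0)$. So a minimizer $u_1$ has $f(u_1+d)\ge f(0)/4$ and is bounded, and $\tau_2$ is continuous in $\tau_1$. By construction $H\le0$ on $(-\infty,0]$ and $H(u_1)=0$.

For $u\ge0$ write $H(u)=f(u)\{\tau_1-q(u)\}$, where $q(u)=\{\bar F(u)-\tau_2f(u+d)\}/f(u)$. Since $\bar F(u)\ge d\,f(u+d)$, for $u>0$ we have
\[
\frac{\bar F(u)}{2f(u)}\le q(u)\le\frac{\bar F(u)}{f(u)}\le\frac1{\psi(u)} .
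\]
As $\psi(z)\to\infty$, the intermediate value theorem gives a choice of $\tau_1$ with $\tau_1=q(z)$.

Put $k_u(s)=\{\psi(u+s)-\psi(u)\}f(u+s)/f(u)\ge0$. Then $-q'(u)=\int_0^\infty k_u(s)\,ds-\tau_2k_u(d)$. Let $u\ge\max(1,d)$ and $d/4\le s\le d/2$. The ratio $r=\psi(u+d)/\psi(u)$ lies in $[1,2^N]$. Log-concavity gives
\[
\psi(u+s)/\psi(u)-1\ge r^{1/4}-1\ge c(r-1).
\]
Consequently $k_u(s)\ge ce^{d\psi(u)/2}k_u(d)$. Since $\psi$ is unbounded, there is a constant $u_0$ such that
\[
-q'(u)\ge k_u(d)\ge0\qquad\text{for }u\ge u_0 .
\]
On $[0,u_0]$, $q$ is bounded below by a positive constant, whereas $q(z)\to0$. Hence $H\le0$ on $[0,z]$. On $[z,\infty)$ we have $H\le\tau_1f(z)$. Finally, the lower bound on $\psi'$ and \eqref{eq:shift} give $k_u(d)\succeq1$ for $u\in[z,z+1]$. So $H(z+1)=f(z+1)\{q(z)-q(z+1)\}\succeq f(z)$.
\end{proof}

\subsection{The contaminated law}

Let $T=t+B+B'$, with a large constant $B'$, and define the signed measure
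\[
\zeta(dy)=\tau_1\delta_T(dy)+\tau_2\delta_{T+d}(dy)-\one\{y>T\}\,dy .
\]
Then $\int f(y-s)\,\zeta(dy)=H(T-s)$. We use two horizontal lines,
\[
b^\dagger=(T-u_1,0,\dots,0),\qquad b^\circ=(T-z-1,0,\dots,0).
\]
The first supplies mass from which the negative part of $\zeta$ can be taken. Put $G^\dagger=(1-\eps/4)G^\star+(\eps/4)\delta_{b^\dagger}$ and $f^\dagger=f_{G^\dagger}$, and let
\[
P(dx,dy)=\mu(dx)\,\frac{f^\dagger(x,y)}{Z(x)}\Bigl\{dy+\frac12\zeta(dy)\Bigr\},
\]
where $Z(x)$ normalizes the conditional law.

By \eqref{eq:lc}, $f^\star\le C\eps f(B')f(y-T)$ for $y\ge T$. Since $-C\le u_1\le0$, we also have $f_{b^\dagger}\ge cf(y-T)$ there. So for large $B'$,
\begin{equation}\label{eq:small}
\int f^\star(x,y)\,|\zeta|(dy)\le\eps/4,\qquad f^\star\le(\eps/4)f_{b^\dagger}\quad\text{for }y\ge T .
\end{equation}
The first inequality and $H(u_1)=0$ give $|Z-1|\le\eps/4$. The second gives $f^\dagger/2\ge(1-\eps/4)f^\star$ for $y>T$. Therefore $P\ge(1-\eps/2)P^\star$, and $P$ has the form required in the theorem.

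\subsection{Comparison of likelihoods}

Put $\Psi(b)=\int H(T-x^\top b)\{2Z(x)\}^{-1}\mu(dx)$. For every probability measure $G$,
\begin{equation}\label{eq:linear}
P(f_G/f^\dagger)-1=\int\Psi\,d(G-G^\dagger).
\end{equation}
We have $\Psi(b^\dagger)=0$, $\sup\Psi\le Cf(z)$, $\Psi(b^\circ)\succeq f(z)$ and $|\int\Psi\,dG^\star|\le\eps$.

Let $r=f_{b^\circ}/f^\dagger-1$. By \eqref{eq:K}, $f(z)\ge f(0)\omega$. So \eqref{eq:large} and \eqref{eq:linear} give $Pr\succeq f(z)$.

The height of $b^\circ$ is $\theta^\circ=\theta+O(1)$. To bound $Pr^2$, we integrate $f(y-\theta^\circ)^2/f(|y|+B)$ against $dy+|\zeta|(dy)$. For $|y|\le C_3t$ this function is $\preceq K$, by \eqref{eq:shift} and \eqref{eq:K}. For a large constant $C_3$ it decays exponentially beyond that range, because there $\psi(|y|+B)\le\frac32\psi(|y|-\theta^\circ)$. Hence $Pr^2\preceq K$.

Now use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. With $\gamma=\Lambda^{-C}\omega$ and $C$ large,
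\begin{equation}\label{eq:gain}
P\log(1+\gamma r)\succeq\omega f(z).
\end{equation}

For independent data from $P$, almost surely
\begin{equation}\label{eq:lln}
\limsup_{n\to\infty}\,\sup_G\bigl[P_n\log(f_G/f^\dagger)-\{P(f_G/f^\dagger)-1\}\bigr]\le0 .
\end{equation}
To see this, fix $y_0$. On $\{|y|\le y_0\}$, use $\log u\le u-1$ and the uniform law of large numbers, which follows from the VC representation in Lemma~\ref{l:conc}(ii). On the complement, use the $P$-integrable bound $\log(f(0)/f^\dagger)$. Then let $y_0\to\infty$.

The likelihood of $\hat G$ is at least that of $(1-\gamma)G^\dagger+\gamma\delta_{b^\circ}$. By \eqref{eq:linear}, \eqref{eq:gain} and \eqref{eq:lln},
\[
\liminf_{n\to\infty}\int\Psi\,d(\hat G-G^\dagger)\succeq\omega f(z).
\]
On the other hand, split $\hat G$ at a radius $R\le t$. We have
\[
\int\Psi\,d(\hat G_R-G^\star)=\iint\frac{h_Rf^\star}{2Z}\,d\zeta\,d\mu .
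\]
Using \eqref{eq:small} on $S$, and the tail bound for $f$ outside $S$, we get
\[
\int\Psi\,d(\hat G-G^\dagger)\le Cf(z)\,\hat G\{\|b\|>R\}+\eps\sup_S|h_R|+2\eps^2 .
\]
Since $\eps\le f(z)$, Lemma~\ref{l:structure} bounds the right side by $\Lambda^Cf(z)V$ in setting (F), and by $C\eps^{-\eta}f(z)V$ in setting (G). Thus $\liminf V\succeq\omega$ in the first setting and $\liminf V\succeq\eps^\eta\omega$ in the second. Recall that $V=2\TV(\hat G)+\eps$. The term $\eps$ is negligible, by \eqref{eq:large} in setting (F) and for small $\eta$ in setting (G). This proves the theorem. \qed

\section{Proof of Proposition~\ref{p:scope}}\label{app:scope}

\begin{proof}
The upper bound follows from \eqref{eq:crude}. For the lower bound, we find a fixed neighborhood $U$ of $\{b_1,\dots,b_m\}$, a fixed admissible $b^\circ$, and a point $o=(x_0,y_0)$ depending on $\eps$, such that
\[
f_b(o)\le f_{b^\circ}(o)\ \text{ for all admissible }b,\qquad f_b(o)\le\eps f_{b^\circ}(o)\ \text{ for }b\in U .
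\]
In case (i), take $U$ bounded and $b^\circ=(0,k,0,\dots,0)$, where $k$ exceeds all second coordinates in $U$ by at least one. Take $x_0=(1,u,0,\dots,0)$ and $y_0=ku$, with $u$ large. In case (ii), fix $x_0\in\mathcal X$ and let $b^\circ$ maximize $x_0^\top b$ on the compact set. Take $U$ with closure in the interior of that set, and $y_0$ large. The second inequality then holds because $\psi$ is unbounded.

Draw the data from $(1-\eps/2)P^\star+(\eps/2)\delta_o$, and compare $\hat G$ with $(1-\sqrt\eps)G^\star+\sqrt\eps\,\delta_{b^\circ}$. On the clean data, the competitor asymptotically loses at most $\eps P^\star(f_{b^\circ}/f^\star)^2\le C\eps$ in average log-likelihood relative to $f^\star$. By the argument for \eqref{eq:lln}, applied to $P^\star$ and $f^\star$, the estimator gains at most $o(1)$ there. The outliers make up a fraction $\eps/2+o(1)$ of the data, so
\[
\liminf_{n\to\infty}\log\hat f(o)\ge\log\{\sqrt\eps f_{b^\circ}(o)\}-C .
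\]
Since $\hat f(o)\le\{\hat G(U^c)+\eps\}f_{b^\circ}(o)$, we obtain $\liminf\hat G(U^c)\ge c\sqrt\eps$. By Lemma~\ref{l:structure}(a), $\hat G(U^c)\le C\Delta(\hat G)\le CV$, which completes the proof.
\end{proof}

\end{document}
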